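# Polynomial-time decision fusion for hidden causes of bounded depth and range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a fusion rule for $N$ binary detectors from a training sample when the detectors are coupled through causes that are never observed. The causes are nested to depth at most $D$, and each takes at most $M$ values. That is, the joint distribution is computed by a sum-product network of bounded depth and bounded sum fan-in. The number of causes, the detectors they affect, and all probabilities are unknown. No rank, separation, or positivity condition is imposed. For fixed $D$ and $M$, we estimate the distribution, and compute a fuser whose error is within $\epsilon$ of the Bayes error, in time polynomial in $N$ and $1/\epsilon$. The degree of the polynomial grows very rapidly with $D$ and $M$. A dichotomy follows when the causes form a Markov random field, with a fixed alphabet, on a graph from a given family: efficient fusion by statistical queries is possible exactly when the family has bounded treedepth. The same holds for all algorithms if learning noisy parities is hard.

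Subject terms: decision fusion; dependent detectors; hidden variables; sum-product networks; latent trees; treedepth.

## 1 Introduction

The optimal fusion rule for conditionally independent detectors is a weighted vote [1], and its weights are easy to estimate. Detectors that share a platform, a channel, or a view of the object are not independent. Rao and Iyengar [2] asked how to fuse such detectors when the only information about them is a training sample. They sought a rule that is close to optimal and can also be computed quickly.

Their empirical risk bound applies to every distribution but needs about $2^N$ examples. Their bound for the nearest-neighbor rule against Lipschitz fusers is polynomial in $N$, but it cannot hold for all distributions. Indeed, every Boolean function on $\{0,1\}^N$ extends to a 1-Lipschitz function on $[0,1]^N$, and a random Boolean function cannot be predicted at points missing from the sample. Some structure is therefore needed. Their formulation suggests one: the decisions are driven by a data vector $x$, of which each detector may sense only a few components. We ask which patterns of such shared dependence can be handled in polynomial time when $x$ is not recorded and the pattern itself is unknown.

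Let $h\in\{0,1\}$ be the correct hypothesis, let $y=(y^{(1)},\ldots,y^{(N)})\in\{0,1\}^N$ be the vector of decisions, and let $P$ be the distribution of $(h,y)$. The error of a fusion rule $f$ is

$$I(f)=P[f(y)\ne h].\tag{1}$$

Let $f^*$ minimize Eq. (1) over all Boolean functions. We are given $l$ independent examples of $(h,y)$.

For $M\ge2$, we define classes of distributions on finite sets of binary variables.

- $\mathcal A_0(M)$ consists of all distributions on at most $\log_2M$ variables.
- $\mathcal P_j(M)$ consists of the products of any number of members of $\mathcal A_j(M)$ on disjoint sets of variables, called *blocks*.
- $\mathcal A_{j+1}(M)$ consists of the mixtures of at most $M$ members of $\mathcal P_j(M)$ on the same set of variables.

Thus the variables fall into independent groups, each group has a hidden cause, and given that cause the group splits again. The way it splits may depend on the value of the cause. The number of causes may grow linearly with $N$. These are the distributions of sum-product networks [3] of bounded depth and bounded sum fan-in. They include latent trees of bounded height and arbitrary degrees with boundedly many states per node, and mixtures of boundedly many such trees with different topologies.

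Our main result, Theorem 2.4, assumes only that $P\in\mathcal P_D(M)$ for fixed $D$ and $M$. It gives a fuser $\hat f$ with

$$\Pr[I(\hat f)-I(f^*)>\epsilon]\le\delta$$

in time polynomial in $N$, $1/\epsilon$, and $\ln(1/\delta)$. It also gives a network of the same depth, with larger bounded fan-in, that approximates $P$ in total variation.

Theorem 2.5 applies this result when $x$ is a Markov random field with a fixed alphabet. If the distributions are known, bounded treewidth suffices for computing $f^*$ [4]. If they are unknown, the condition becomes bounded *treedepth*. It is necessary for statistical-query algorithms, and for all algorithms if noisy parities are hard to learn.

The closest earlier results concern one hidden cause. Feldman, O'Donnell, and Servedio [5] learn mixtures of $M$ product distributions in time $(N/\epsilon)^{O(M^3)}$, and Chen and Moitra [6] reduce the exponent to $O(M^2)$. Latent trees of any height are learnable when the nodes have two states [7], or when the transition matrices are suitably nonsingular [8]. Mixtures of graphical models have been learned under rank or separation conditions [9,10]. For sum-product networks there are structure-learning heuristics [11] and sample size bounds for a given structure [12]. To our knowledge, no polynomial-time guarantee was known for $\mathcal P_D(M)$, or even for general latent trees of height two with unknown topology.

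We borrow several ideas. The alternation between factoring and unmixing is that of Gens and Domingos [11]. Enumerating a few parameters and testing the resulting candidates follows Ref. 5. Theorem 2.1 extends the identifiability of product mixtures from low-order moments [6], and is related to identity testing for bounded-read multilinear formulas [13]. The alternative between separating and merging two components resembles the clustering of product gates in arithmetic circuit reconstruction [14,15], where exact evaluation queries are available. The lower bound uses the known encoding of noisy parity in a chain [8,16] and the standard counting argument for statistical queries [17,18].

Section 2 contains the algorithm and the dichotomy, and Sec. 3 illustrates the main step.

## 2 Estimation of the Fusion Rule

We first show that members of $\mathcal P_D(M)$ are stably determined by marginals of bounded order. We then show that two components of a mixture can be either separated or merged. These two facts give the algorithm.

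Throughout, $n\ge2$ is an upper bound on the number of variables. For a real function $F$ on $\{0,1\}^V$ and $T\subseteq V$, let $F_T$ be obtained by summing out the variables outside $T$. Put

$$\|F\|=\sum_z|F(z)|,\qquad \|F\|_k=\max_{|T|\le k}\|F_T\|.$$

Note that $\|F_T\|\le\|F\|$. Distances refer to $\|\cdot\|$. We use three elementary properties.

**(P1)** We have $\mathcal A_j(M)\subseteq\mathcal P_j(M)\subseteq\mathcal A_{j+1}(M)$. The classes increase with $M$. They are closed under taking marginals and under conditioning on the values of some variables.

**(P2)** A product of $b$ members of $\mathcal A_j(M)$ lies in $\mathcal A_j(M^b)$. A mixture of two members on the same variables lies in $\mathcal A_j(2M)$.

**(P3)** For distributions, $\|\bigotimes_iP_i-\bigotimes_iQ_i\|\le\sum_i\|P_i-Q_i\|$. Hence, if $P$ is within $\eta$ of a distribution that factors over a partition into $s$ parts, then $P$ is within $(s+1)\eta$ of the product of its own marginals on those parts.

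### 2.1 *Low-Order Marginals*

**Theorem 2.1** For every $D$ and $M$ there is an integer $k\ge1$ such that any $P,Q\in\mathcal P_D(M)$ on the same variables satisfy

$$\|P-Q\|\le n^k\|P-Q\|_k.$$

*Proof.* A *group of level $j$* is a list of distributions that factor over one common partition, with all factors in $\mathcal A_j(M)$. Say that $F$ has type $((j_1,m_1),\ldots,(j_s,m_s))$ if it is a real linear combination of the members of $s$ groups, where group $i$ has level $j_i\le D$ and at most $m_i$ members. By (P1), summing out variables or fixing their values preserves the type.

We show that for each type there is a $k$ with $\|F\|\le n^k\|F\|_k$. This suffices, since $P-Q$ has type $((D,1),(D,1))$.

The outer induction is on the vector that counts the groups of levels $D,D-1,\ldots,0$, in lexicographic order. For fixed $j_1,\ldots,j_s$, the inner induction is on $m_1$, for all $m_2,\ldots,m_s$ simultaneously. If there are no groups, then $F=0$. If the first group is empty, we drop it.

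Otherwise, let $\mu$ belong to the first group, whose blocks are $B_1,\ldots,B_p$. Put $V_i=B_i\cup\cdots\cup B_p$ and $V_{p+1}=\emptyset$, and define

$$E_i=F_{V_i}-\mu_{B_i}\otimes F_{V_{i+1}}.$$

Telescoping gives $F=F_\emptyset\,\mu+\sum_i\mu_{B_1}\otimes\cdots\otimes\mu_{B_{i-1}}\otimes E_i$, so

$$\|F\|\le|F_\emptyset|+\sum_i\|E_i\|.\tag{2}$$

A member $\nu$ of the first group contributes to $E_i$ a multiple of $(\nu_{B_i}-\mu_{B_i})\otimes\nu_{V_{i+1}}$. This vanishes for $\nu=\mu$. A member $\nu$ of another group contributes a multiple of $\nu_{V_i}-\mu_{B_i}\otimes\nu_{V_{i+1}}$. Consequently, once the variables in $B_i$ are fixed, $E_i$ has type

$$((j_1,m_1-1),(j_2,2m_2),\ldots,(j_s,2m_s)).$$

Let $k_1$ be the constant for this type, given by the inner induction. Bound the maximum over $T$ by a sum, and then sum over the values on $B_i$. This yields

$$\|E_i\|\le n^{k_1}\sum_T\|(E_i)_{B_i\cup T}\|\le2n^{k_1}\sum_T\|F_{B_i\cup T}\|,\tag{3}$$

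where $T$ ranges over the subsets of $V_{i+1}$ of size at most $k_1$.

If $j_1=0$, each set $B_i\cup T$ has size at most $k_1+\log_2M$.

If $j_1>0$, fix the variables of $T$ in $F_{B_i\cup T}$. Each member $\nu$ of the first group then contributes a multiple of $\nu_{B_i}$, which is a mixture of at most $M$ members of $\mathcal P_{j_1-1}(M)$. We may thus replace the first group by $m_1M$ one-member groups of level $j_1-1$. The outer induction gives a constant $k_2$ for the resulting type. Summing over the values on $T$, we obtain

$$\|F_{B_i\cup T}\|\le2^{k_1}n^{k_2}\|F\|_{k_1+k_2}.$$

In either case, substitute into Eqs. (3) and (2). There are at most $n(n+1)^{k_1}$ pairs $(i,T)$. Since $n\ge2$, all factors are bounded by a fixed power of $n$. □

The two networks in this theorem may have unrelated structures. The theorem therefore lets us test any proposed network against the data. It remains to find a good proposal among the exponentially many possible structures.

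### 2.2 *Separation of Components*

Fix $D$ and $M$, take $k$ from Theorem 2.1, and put $r=1+M+\cdots+M^D$. Let $J\ge2$ be an integer and let $0<\tau\le1/2$. In this subsection a *constant* depends only on $D$ and $M$. In particular, it does not depend on $J$, $\tau$, or $n$.

#### 2.2.1 *Sources and probes*

A *source* consists of independent random variables, called *seeds*, and a rule that expresses each binary variable as a function of at most $r$ designated seeds. Each seed has at most $M$ values, all of positive probability. Unused seeds are allowed. The seeds of a set of variables, or of a function of those variables, are the seeds designated for its members. Fixing some seeds or dropping some variables gives another source. We use the same letter for a source and its distribution.

The definition of our classes provides sources of a special form.

- A source of class $\mathcal A_0$ has at most $\log_2M$ variables, all functions of one seed.
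- A source of class $\mathcal P_j$ has blocks that are sources of class $\mathcal A_j$ with disjoint seeds.
- In a source of class $\mathcal A_{j+1}$, a new seed selects one of at most $M$ sources of class $\mathcal P_j$ with disjoint seeds.

For $j\le D$, the distributions of these sources are exactly $\mathcal A_j(M)$ and $\mathcal P_j(M)$. Each variable has at most $1+M+\cdots+M^j\le r$ seeds. Dropping variables preserves the class.

A *probe* is a randomly chosen real function $g$ of the binary variables, with finitely many realizations, chosen independently of the seeds. It *reads $\alpha$ on a source $a$ with risk $\beta$* if, for every set $\Gamma$ of seeds of $a$,

$$\Pr_g\big[\mathbb E_a(g\mid\Gamma)\text{ is not identically }\alpha\big]\le\beta(|\Gamma|+1).$$

Here $\mathbb E_a(g\mid\Gamma)$ is the expectation of a fixed realization of $g$, given the values of the seeds in $\Gamma$.

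Sources $a$ and $c$ on the same variables are *$C$-separated* if there is a probe such that

- it reads 1 on $a$ and 0 on $c$, with risk $C/J$;
- each realization depends on at most $C$ variables and has absolute value at most $\tau^{-C}$.

We say *separated* if this holds for a constant $C$. The constant may increase from one step to the next, and there will be only boundedly many such steps. Replacing $g$ by $1-g$ shows that separation is symmetric. If the restrictions of two sources to a subset of the variables are separated, then so are the sources.

**Lemma 2.1** Let $g_1,\ldots,g_m$ be independent probes whose realizations depend on at most $L\ge1$ variables each. If one of them reads 0 on $a$ with risk $\beta$, then their product reads 0 on $a$ with risk $m^2rL\beta$. If all read 1 with risk $\beta$, then their product reads 1 with risk $m^2rL\beta$.

*Proof.* Given $\Gamma$, let $\Gamma_i$ consist of $\Gamma$ and the seeds of all factors other than $g_i$. This set is independent of $g_i$, and $|\Gamma_i|+1\le mrL(|\Gamma|+1)$. If $\mathbb E_a(g_i\mid\Gamma_i)$ is identically $\alpha$, then

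$$\mathbb E_a(g_iu\mid\Gamma)=\alpha\,\mathbb E_a(u\mid\Gamma)$$

for every product $u$ of other factors. Apply this to the factor that reads 0, or successively to all factors, and use a union bound. □

**Lemma 2.2** Sources $a$ and $c$ are separated in each of the following cases.

(i) There are sets $T_1,\ldots,T_J$ of at most $k$ variables, whose seed sets are pairwise disjoint in $a$ and pairwise disjoint in $c$, with $\|a_{T_i}-c_{T_i}\|>\tau/(k+1)$ for all $i$.

(ii) There is a set $\Gamma_0$ of at most $rk$ seeds of $c$ such that $a$ is separated from every source $c^v$ obtained by fixing $\Gamma_0$ to a value $v$.

*Proof.* For (i), choose an event $W_i$ determined by $T_i$ with $|a(W_i)-c(W_i)|>\tau/(2k+2)$. Let

$$g=\frac{\mathbf 1_{W_i}-c(W_i)}{a(W_i)-c(W_i)},$$

where $i$ is uniform in $\{1,\ldots,J\}$. Each realization has mean 1 under $a$ and mean 0 under $c$, and is bounded by $(2k+2)/\tau$. A set $\Gamma$ meets the seeds of at most $|\Gamma|$ of the sets $T_i$. Hence the risk is at most $1/J$.

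For (ii), multiply independent probes, one for each of the at most $M^{rk}$ values $v$. By Lemma 2.1, the product $g$ reads 1 on $a$ and 0 on each $c^v$, with risk at most a constant over $J$. If $\mathbb E_{c^v}(g\mid\Gamma\setminus\Gamma_0)$ vanishes identically for every $v$, then so does $\mathbb E_c(g\mid\Gamma)$. A union bound over $v$ finishes the proof. □

#### 2.2.2 *Comparison of two products*

Write $P\approx Q$ if $\|P-Q\|\le n^C\tau$ for a constant $C$. Below, $A$ denotes a block of $a$ and $B$ a block of $c$.

**Lemma 2.3** There is an integer $b=b(D,M,J)$ with the following property. Let $a$ and $c$ be sources of classes $\mathcal P_D$ and $\mathcal P_j$, $j\le D$, on the same variables. Either they are separated, or at most $b$ blocks of each can be marked so that

$$a\approx a_S\otimes\bigotimes_{A\text{ marked}}a_A\otimes\bigotimes_{B\text{ marked}}a_{B^\circ},\tag{4}$$

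$$c\approx c_S\otimes\bigotimes_{B\text{ marked}}c_B\otimes\bigotimes_{A\text{ marked}}c_{A^\circ},\tag{5}$$

$$a_S\approx c_S.\tag{6}$$

Here $S$ is the set of variables in no marked block. The set $B^\circ$ is the part of $B$ outside the marked blocks of $a$, and $A^\circ$ is the part of $A$ outside the marked blocks of $c$.

*Proof.* Call a nonempty intersection $A\cap B$ a *cell*. A cell is *discordant* if $\|a_{A\cap B}-c_{A\cap B}\|_k>\tau$. A block $A$ is *split* if

$$\Big\|a_A-\bigotimes_Ba_{A\cap B}\Big\|_k>\tau.$$

Split blocks of $c$ are defined symmetrically.

Choose a maximal collection of discordant cells of which no two share a block of either source. If it has at least $J$ cells, Lemma 2.2(i) gives separation. Otherwise, mark both blocks of each chosen cell. Every discordant cell now lies in a marked block.

We next use the sunflower lemma of Erdős and Rado [19]. For given $s$ and $J$ there is a $J'$ such that any $J'$ sets of size at most $s$ include $J$ sets whose pairwise intersections all equal one set, called the core. Repeated sets may be allowed, as one sees by adding a private element to each set. Take $s=rk$.

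Suppose that $a$ has at least $J'$ split blocks. From each, choose a set $T$ of at most $k$ variables with

$$\Big\|a_T-\bigotimes_Ba_{T\cap B}\Big\|>\tau.\tag{7}$$

Select $J$ of these sets whose seed sets in $c$ form a sunflower, and let $\Gamma_0$ be its core. Fix $\Gamma_0$ to any value $v$. The selected sets then have disjoint seeds in $c^v$. They also have disjoint seeds in $a$, because they lie in different blocks.

The source $c^v$ still factors over the blocks of $c$. If $\|a_T-c^v_T\|\le\tau/(k+1)$ for a selected set $T$, then (P3) contradicts Eq. (7). Thus Lemma 2.2(i) separates $a$ from every $c^v$, and Lemma 2.2(ii) separates $a$ from $c$. The argument is symmetric if $c$ has at least $J'$ split blocks.

In the remaining case, mark all split blocks as well, and take $b=J+J'$. By Theorem 2.1, the distribution on each unmarked block is within $n^k\tau$ of the product of its marginals on cells. Hence $a$ is within $n^{k+1}\tau$ of a distribution that factors over its marked blocks and the cells of its unmarked blocks. This partition refines the one in Eq. (4), so (P3) gives Eq. (4). Equation (5) follows in the same way.

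Finally, $S$ is a union of cells, none of which is discordant. On each of them, $a$ and $c$ are within $n^k\tau$, by Theorem 2.1. Both $a_S$ and $c_S$ are within $n^{k+1}\tau$ of the products of their cell marginals. Equation (6) follows from (P3). □

**Theorem 2.2** For every $D$ and $M$ there is an integer $C\ge1$, and for every $J\ge2$ there is an integer $M'\ge M$, such that the following holds for all $n$ and $\tau$. If $a$ and $c$ are sources of class $\mathcal P_D$ on the same variables, then either

(i) $a$ and $c$ are $C$-separated, or

(ii) every mixture of $a$ and $c$ is within $n^C\tau$ of a member of $\mathcal P_D(M')$.

*Proof.* Call a distribution $P$ *simple* if $P\approx Q$ for some $Q\in\mathcal A_D(M'')$, where $M''$ is bounded in terms of $D$, $M$, and $J$. By (P2) and (P3), a product of at most $2b+1$ simple distributions is simple. The exponent in $\approx$ remains independent of $J$, since at most $n$ factors are nonempty.

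We first prove the following claim by induction on $j\le D$:

> If $a$ has class $\mathcal P_D$ and $c$ has class $\mathcal A_j$ on the same variables, then they are separated or $a$ is simple.

For $j=0$ there are at most $\log_2M$ variables, so $a\in\mathcal A_0(M)$.

Let $j\ge1$. Fixing the selector seed of $c$ gives sources $c^v$ of class $\mathcal P_{j-1}$. If $a$ is separated from all of them, Lemma 2.2(ii) applies. Otherwise, choose a $c^v$ from which $a$ is not separated, and apply Lemma 2.3 to this pair. We check that each factor in Eq. (4) is simple.

- Each $a_A$ belongs to $\mathcal A_D(M)$.
- We have $a_S\approx c^v_S\in\mathcal P_{j-1}(M)\subseteq\mathcal A_D(M)$.
- On $B^\circ$, the source $c^v$ has class $\mathcal A_{j-1}$. The restrictions of $a$ and $c^v$ to $B^\circ$ are not separated, so $a_{B^\circ}$ is simple by induction.

Thus $a$ is simple, which proves the claim.

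Now let $a$ and $c$ both have class $\mathcal P_D$, and suppose that they are not separated. Apply Lemma 2.3. The claim with $j=D$ shows that every $a_{B^\circ}$ is simple. With the roles exchanged, it shows that every $c_{A^\circ}$ is simple. Equations (4) to (6) therefore give

$$a\approx a_S\otimes\sigma,\qquad c\approx a_S\otimes\sigma',$$

where $\sigma,\sigma'\in\mathcal A_D(M'')$ are distributions on the complement of $S$, and we may take $M''\ge M$. For $0\le\lambda\le1$,

$$\lambda a+(1-\lambda)c\approx a_S\otimes[\lambda\sigma+(1-\lambda)\sigma']\in\mathcal P_D(2M'').$$

This is alternative (ii). □

It matters that $C$ does not depend on $J$. We can make the risk of a probe as small as we wish without increasing the number of variables it reads. The only cost is a larger $M'$ in the other alternative.

### 2.3 *Reconstruction from Marginals*

A *$(K,\eta)$-table* for $P$ lists, for every set $T$ of at most $K$ variables, a rational probability vector $\hat P_T$ with $\|\hat P_T-P_T\|\le\eta$. The entries need not be mutually consistent.

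A class $\mathcal C$ is *reconstructible into* $\mathcal C^*$ if there are an integer $K$ and an algorithm with the following property. Given $n$, $0<\epsilon\le1/2$, and a $(K,(\epsilon/n)^K)$-table for $P\in\mathcal C$, the algorithm returns a member of $\mathcal C^*$ within $\epsilon$ of $P$. Its running time is polynomial in $n/\epsilon$ and the length of the table. We call $K$ its *order*.

Outputs are given as explicit networks of products and mixtures. Their marginals of bounded order can therefore be computed exactly in polynomial time.

**Theorem 2.3** For every $D$ and $M$ there is an $M^*$ such that $\mathcal A_D(M)$ is reconstructible into $\mathcal A_D(M^*)$ and $\mathcal P_D(M)$ is reconstructible into $\mathcal P_D(M^*)$.

*Proof.* We use induction along $\mathcal A_0,\mathcal P_0,\mathcal A_1,\mathcal P_1,\ldots$, for all $M$ simultaneously. For $\mathcal A_0(M)$, return the table entry for the full set of variables.

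Write $\eta=(\epsilon/n)^K$. Since $\epsilon/n\le1/4$, a large enough $K$ makes $\eta$ smaller than any prescribed positive constant times a fixed power of $\epsilon/n$. Every requirement on $\eta$ below can be met in this way.

**From $\mathcal A_D$ to $\mathcal P_D$.** Take $k$ from Theorem 2.1, and put $\theta=\epsilon/[4k(k+1)n^k]$. For $2\le|T|\le k$, let

$$\Delta(T)=\min\|P_T-P_{T_1}\otimes P_{T_2}\|,$$

where the minimum is over partitions of $T$ into two nonempty sets. The table gives $\Delta(T)$ within $3\eta$, which we require to be at most $\theta$. Join the variables of $T$ whenever the estimate exceeds $\theta$. Let $U_1,\ldots,U_s$ be the resulting connected components.

If $T$ meets two true blocks, then $\Delta(T)=0$. Hence each $U_i$ lies in a true block, and $P_{U_i}\in\mathcal A_D(M)$.

If $|T|\le k$ and $T$ meets two of the sets $U_i$, then $\Delta(T)\le2\theta$. Split such a $T$ at a minimizing partition, and repeat on every part that still meets two of the $U_i$. There are fewer than $k$ splits. So $P_T$ is within $2k\theta$ of a distribution that factors over the sets $T\cap U_i$. By (P3),

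$$\Big\|P-\bigotimes_iP_{U_i}\Big\|_k\le2k(k+1)\theta.$$

Theorem 2.1 now gives $\|P-\bigotimes_iP_{U_i}\|\le\epsilon/2$. Reconstruct each $P_{U_i}$ within $\epsilon/(2n)$, and return the product.

We will also run this algorithm on invalid tables. We stop it at its time bound, and return the uniform distribution if it has not produced a network of the required class.

**From $\mathcal P_D$ to $\mathcal A_{D+1}$.** Let $\mathcal M(m,M)$ be the class of mixtures of at most $m$ members of $\mathcal P_D(M)$. We show by induction on $m$, for all $M$, that it is reconstructible into some $\mathcal A_{D+1}(M^*)$. Taking $m=M$ then completes the step. The case $m=1$ has just been proved.

Let $m\ge2$ and $P=\sum_{p=1}^m\pi_p\mu_p$. For the analysis, fix a source of class $\mathcal P_D$ for each $\mu_p$. Choose parameters in the following order.

1. Let $K_1$ be the order of the algorithm for $\mathcal P_D(M)$. Take $r$ and $C$ from Sec. 2.2, and put $L=mC$ and $R=2mrK_1+1$.
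2. Choose $J\ge2$ so that $\beta=m^2rC^2/J$ satisfies $mR^2rL\beta<1$. Take $M'$ from Theorem 2.2.
3. Let $K_2$ be the order of the algorithm for $\mathcal M(m-1,M')$.
4. Choose $M^*$ so that $\mathcal A_{D+1}(M^*)$ contains $\mathcal M(m,M)$, the output class for $\mathcal M(m-1,M')$, and all mixtures of $m$ outputs for $\mathcal P_D(M)$. Let $k^*$ be the constant of Theorem 2.1 for $\mathcal P_{D+1}(M^*)$.

These numbers depend only on $D$, $M$, and $m$. Now put

$$\epsilon_1=\frac{\epsilon}{4n^{k^*}},\qquad \eta_2=\Big(\frac{\epsilon_1}{n}\Big)^{K_2},\qquad \tau=\frac{\eta_2}{4n^C},\qquad \Lambda=\tau^{-L}.$$

We require $K\ge\max(K_1+L,K_2,k^*)$ and $\eta\le\eta_2/2$. We construct polynomially many candidates in $\mathcal A_{D+1}(M^*)$, one of which is within $2\epsilon_1$ of $P$. The algorithm carries out both of the following constructions, and discards any attempt that fails to give a valid network within its time bound.

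*Case 1: some $\pi_p\le\tau$, or some ordered pair of distinct components is not $C$-separated.* Drop the light component, or merge the pair by Theorem 2.2. This shows that $P$ is within $\eta_2/2$ of some $P'\in\mathcal M(m-1,M')$. The input therefore contains a $(K_2,\eta_2)$-table for $P'$. The algorithm for $\mathcal M(m-1,M')$ returns a candidate within $\epsilon_1$ of $P'$, and hence within $2\epsilon_1$ of $P$.

*Case 2: all weights exceed $\tau$, and all such pairs are $C$-separated.* Fix $p$, and multiply independent probes that separate $\mu_p$ from each of the other components. By Lemma 2.1, the product reads 1 on $\mu_p$ and 0 on the others, with risk $\beta$. Its realizations depend on at most $L$ variables and are bounded by $\Lambda$.

Draw $R$ independent copies $g_1,\ldots,g_R$ of this probe. For each $i$ and each component $p'$, consider the identity

$$\mathbb E_{\mu_{p'}}(g_i\mid\text{the seeds of all other copies})\equiv\mathbf 1_{\{p'=p\}}.\tag{8}$$

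The conditioning set is independent of $g_i$ and has fewer than $RrL$ seeds. So Eq. (8) fails with probability at most $\beta RrL$. By the choice of $J$, there are realizations for which all $mR$ identities hold. Fix them.

In a given source, call a seed *private* to $g_i$ if it is a seed of $g_i$ and of no other copy. Let $|T|\le K_1$. Over all $m$ sources, $T$ has at most $mrK_1<R/2$ seeds. Hence, for more than half of the indices $i$, none of these seeds is private to $g_i$.

For such an $i$, every seed shared by $g_i$ and $T$ belongs to the conditioning set in Eq. (8). By independence of the seeds and the tower property, the expectation of $g_i$ under $\mu_{p'}$, given the seeds of $T$, is $\mathbf 1_{\{p'=p\}}$. It follows that for every $w\in\{0,1\}^T$,

$$\operatorname*{median}_{1\le i\le R}\ \mathbb E_P\big[g_i(z)\,\mathbf 1_{\{z_T=w\}}\big]=\pi_p\,(\mu_p)_T(w).\tag{9}$$

The same $R$ functions work for every $T$.

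Round the values of each $g_i$ toward zero to multiples of $\eta$, and compute the expectations in Eq. (9) from the table. Each expectation changes by at most $\gamma=(\Lambda+1)\eta$, and so does the median.

For each $T$, replace negative entries of the resulting vector by zero and normalize. Since $\pi_p>\tau$, this gives a table for $\mu_p$ with error at most $2^{K_1+1}\gamma/\tau$. The unnormalized values for $T=\emptyset$ estimate the weights. Once normalized over $p$, they have total error at most $2m\gamma$. Choose $K$ large enough that

$$2^{K_1+1}\gamma/\tau\le(\epsilon_1/n)^{K_1},\qquad 2m\gamma\le\epsilon_1.$$

Reconstruct each $\mu_p$ within $\epsilon_1$, and mix the outputs with the estimated weights. This candidate is within $2\epsilon_1$ of $P$.

The algorithm does not know the rounded functions, so it tries all possibilities. There are $mR$ functions. Each is specified by at most $L$ variables and at most $2^L$ multiples of $\eta$ in $[-\Lambda,\Lambda]$. The number of possibilities is polynomial in $n/\epsilon$.

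*Selection.* Return a candidate $Q$ that minimizes $\max_{|T|\le k^*}\|Q_T-\hat P_T\|$. Some candidate is within $2\epsilon_1$ of $P$, so

$$\|Q-P\|_{k^*}\le2\epsilon_1+2\eta\le4\epsilon_1.$$

Theorem 2.1 gives $\|Q-P\|\le\epsilon$. □

We can now return to the fusion problem.

**Theorem 2.4** Fix $D$ and $M$. There is an integer $K$ with the following property. Suppose that the distribution $P$ of $(h,y)$ belongs to $\mathcal P_D(M)$. Let $n=N+1$, $0<\epsilon\le1/2$, and $0<\delta<1$. From a sample of size

$$l=\left\lceil\Big(\frac{2n}{\epsilon}\Big)^{2K}\ln\frac{2(2n+2)^K}{\delta}\right\rceil,$$

one can compute a distribution $Q$ and a fuser $\hat f$ such that, with probability at least $1-\delta$,

$$I(\hat f)-I(f^*)\le\|Q-P\|\le\epsilon.$$

The running time is polynomial in $N$, $1/\epsilon$, and $\ln(1/\delta)$. Evaluating $\hat f$ takes $O(N)$ arithmetic operations.

*Proof.* Let $K$ be the order given by Theorem 2.3. A table has at most $(2n+2)^K$ entries. By Hoeffding's inequality, with probability at least $1-\delta$, all their empirical estimates have error at most $(\epsilon/2n)^K$. They then form a $(K,(\epsilon/n)^K)$-table, from which we compute $Q$.

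Let $\hat f(y)$ maximize $Q(h,y)$ over $h$. Since $Q(f^*(y),y)\le Q(\hat f(y),y)$ for every $y$,

$$I(\hat f)-I(f^*)=\sum_y\big[P(f^*(y),y)-P(\hat f(y),y)\big]\le\|P-Q\|.$$

In the network for $Q$, each variable lies below a bounded number of nodes. The network therefore has size $O(N)$. □

The algorithm does not recover the true causes, which need not be identifiable. Components that cannot be told apart are merged, and this is why no nondegeneracy assumption is needed.

### 2.4 *Markov Random Fields*

Let $G$ be a graph whose vertices are the components of the data vector $x$, each of which takes at most $M$ values. A *$G$-system* is defined by two conditions.

- The distribution of $x$ is proportional to a product of nonnegative functions, each depending on a clique of $G$.
- Given $x$, the variables $h,y^{(1)},\ldots,y^{(N)}$ are independent, and each depends on $x$ only through a clique, possibly empty.

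The graph with no vertices has treedepth zero. A graph has *treedepth* at most $D$ if each connected component has a vertex whose deletion leaves a graph of treedepth at most $D-1$ [20].

A *statistical query* of tolerance $t$ supplies a function $\phi(h,y)\in[-1,1]$ and receives its expectation within $t$. The algorithm of Theorem 2.4 needs only polynomially many such queries, of inverse polynomial tolerance.

**Theorem 2.5** Fix $M\ge2$ and a family $\mathcal G$ of finite graphs. Consider the $G$-systems with $G\in\mathcal G$, where neither $G$ nor $x$ is disclosed.

(i) If $\mathcal G$ has bounded treedepth, the conclusion of Theorem 2.4 holds for all these systems.

(ii) Suppose that $\mathcal G$ has unbounded treedepth. If an algorithm uses $q$ statistical queries of tolerance $t$ and achieves $I(\hat f)-I(f^*)\le1/10$ with probability at least $1/2$ on every such system with $N$ detectors, then

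$$q/t^2\ge2^{N-1}-1.$$

Any polynomial-time sample-based algorithm with this guarantee, whose output can be evaluated in polynomial time, would learn parities with noise rate $1/10$ in polynomial time.

*Proof.* For (i), we show by induction that treedepth at most $D$ implies $P\in\mathcal P_D(M)$. If $G$ has no vertices, the outputs are independent. Otherwise, outputs attached to different connected components are independent, as are those attached to none. In one component, condition on the vertex whose deletion lowers the treedepth. Each of its at most $M$ values gives a system on a graph of treedepth at most $D-1$. The outputs of this component thus have a distribution in $\mathcal A_D(M)$, as required.

For (ii), note that every edge of a graph joins an ancestor and a descendant in a depth-first search forest. The treedepth is therefore at most the number of vertices on a longest path. So for every $N$, some $G\in\mathcal G$ contains a path $x_0,\ldots,x_N$. Make all other components of $x$ constant.

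For $U\subseteq\{1,\ldots,N\}$, define a system with $x_0=0$ as follows.

- For $i\in U$, let $x_i$ be a fresh fair bit, and let $y^{(i)}=x_{i-1}\oplus x_i$.
- For $i\notin U$, let $x_i=x_{i-1}$, and let $y^{(i)}$ be a fresh fair bit.
- Let $h$ equal $x_N$, flipped with probability $1/10$.

Then $y$ is uniform, and $h$ is a noisy copy of the parity of the decisions in $U$. A fuser with excess error at most $1/10$ disagrees with this parity on at most $1/8$ of the cube. Its correlation with the parity is at least $3/4$. By Parseval's identity, one fuser can achieve this for at most one $U$.

Fix the randomness of the algorithm, and answer each query by its expectation under the uniform distribution of $(h,y)$. The true expectation differs from this answer by $4/5$ times a Fourier coefficient of the query. Different sets $U$ correspond to different coefficients. By Parseval's identity, each answer is invalid for at most $t^{-2}$ sets $U$. Against an oracle that gives these answers whenever they are valid, the success probability averaged over $U$ is at most $(qt^{-2}+1)/2^N$. This proves the query bound.

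Finally, let $\hat f$ be a successful fuser and let $e_i$ be the $i$th unit vector. For uniform $y$, the bit $\hat f(y)\oplus\hat f(y\oplus e_i)$ equals $\mathbf 1_{\{i\in U\}}$ with probability at least $3/4$. Repetition and majority voting recover $U$. □

The exponent in Theorem 2.4 must grow with both parameters for any statistical-query algorithm. Put $s=1+\lfloor\log_2M\rfloor$. The uniform distribution on $s^D$ bits of prescribed parity belongs to $\mathcal A_D(M)$: divide the bits into $s$ equal groups, mix over the $2^{s-1}$ admissible patterns of group parities, and use induction. Take these bits to be $h$ and any $s^D-1$ decisions, and let the other decisions be fair coins. The same counting argument gives

$$q/t^2\ge\tfrac12\binom{N}{s^D-1}-1.$$

## 3 Example

Let $N\ge8$ be divisible by 4, and arrange the detectors on a cycle in an order unknown to the fusion center. We number them in this order. A hidden regime takes the values 1 and 2 with equal probabilities.

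- In regime 1, the detectors form the pairs $(1,2),(3,4),\ldots$, and $h=1$ with probability $0.9$.
- In regime 2, they form the pairs $(2,3),(4,5),\ldots,(N,1)$, and $h=1$ with probability $0.1$.

Both detectors of a pair report the same fair bit. Given the regime, these bits and $h$ are independent. Thus $P=(\mu_1+\mu_2)/2\in\mathcal A_1(4)$, and the two components have different blocks.

The decisions reveal the regime unless they all agree. Hence $I(f^*)=0.1+0.4\cdot2^{1-N/2}$. Each decision alone is independent of $h$, so a rule built from single-detector probabilities has no information to use. The approximate decision rule of Ref. 2 returns a fixed hypothesis on unseen patterns. Each pattern has probability at most $2^{-N/2}$, so that rule has error at least $1/2-l\,2^{-N/2}$.

The probes can be written down explicitly. For each of the pairs $(1,2),(5,6),(9,10),\ldots$, let $g$ be $+1$ if its two decisions agree and $-1$ otherwise. In regime 1, $g$ is identically 1. In regime 2, it has mean zero and depends on the bits of two pairs. These pairs are disjoint for different choices of $g$.

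A set $T$ of at most $K$ variables therefore interferes with at most $K$ of these functions. For each of the others,

$$\mathbb E_P\big[g\,\mathbf 1_{\{z_T=w\}}\big]=\tfrac12(\mu_1)_T(w).$$

If $N\ge8K+4$, any $2K+1$ of the functions yield all marginals of $\mu_1$ up to order $K$ through Eq. (9). The functions $1-g$ do the same for $\mu_2$. Factoring then finds both pairings. Only boundedly many pairs have to be guessed, however large $N$ is.

## 4 Conclusions

For hidden causes of fixed depth and range, a nearly optimal fusion rule can be computed from examples in polynomial time, with no knowledge of the structure and no nondegeneracy condition. The same algorithm estimates the corresponding sum-product distributions in total variation. For hidden Markov random fields with a fixed alphabet, bounded treedepth is the exact condition for efficient fusion by statistical queries. For unrestricted algorithms, its necessity rests on the hardness of noisy parity.

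The result identifies a polynomial-time class but does not give a practical procedure. The exponents produced by the nested inductions are enormous, while the lower bound on the exponent is only of order $(\log M)^D$. Narrowing this gap is the main remaining problem. It would also be useful to reduce the sample size to nearly linear in $N$, and to allow distributions at a small constant distance from the model.

## References

1. Z. Chair and P. K. Varshney, "Optimal data fusion in multiple sensor detection systems," *IEEE Trans. Aerospace Electronic Systems* **22**(1), 98–101 (1986).
2. N. S. V. Rao and S. S. Iyengar, "Distributed decision fusion under unknown distributions," *Optical Engineering* **35**(3) (1996).
3. H. Poon and P. Domingos, "Sum-product networks: a new deep architecture," in *Proc. Conf. on Uncertainty in Artificial Intelligence* (2011).
4. S. L. Lauritzen and D. J. Spiegelhalter, "Local computations with probabilities on graphical structures and their application to expert systems," *J. Royal Statistical Society B* **50**(2), 157–224 (1988).
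5. J. Feldman, R. O'Donnell, and R. A. Servedio, "Learning mixtures of product distributions over discrete domains," *SIAM J. Computing* **37**(5), 1536–1564 (2008).
6. S. Chen and A. Moitra, "Beyond the low-degree algorithm: mixtures of subcubes and their applications," in *Proc. ACM Symp. on Theory of Computing* (2019); arXiv:1803.06521.
7. M. Cryan, L. A. Goldberg, and P. W. Goldberg, "Evolutionary trees can be learned in polynomial time in the two-state general Markov model," *SIAM J. Computing* **31**(2), 375–397 (2001).
8. E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *Annals of Applied Probability* **16**(2), 583–614 (2006).
9. A. Anandkumar, D. Hsu, F. Huang, and S. M. Kakade, "Learning high-dimensional mixtures of graphical models," arXiv:1203.0697 (2012).
10. S. L. Gordon, B. Mazaheri, Y. Rabani, and L. J. Schulman, "Causal inference despite limited global confounding via mixture models," arXiv:2112.11602 (2021).
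11. R. Gens and P. Domingos, "Learning the structure of sum-product networks," in *Proc. Int. Conf. on Machine Learning* (2013).
12. I. Aden-Ali and H. Ashtiani, "On the sample complexity of learning sum-product networks," in *Proc. Int. Conf. on Artificial Intelligence and Statistics* (2020).
13. M. Anderson, D. van Melkebeek, and I. Volkovich, "Derandomizing polynomial identity testing for multilinear constant-read formulae," in *Proc. IEEE Conf. on Computational Complexity* (2011).
14. Z. S. Karnin and A. Shpilka, "Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in," in *Proc. IEEE Conf. on Computational Complexity* (2009).
15. V. Bhargava, S. Saraf, and I. Volkovich, "Reconstruction of depth-4 multilinear circuits," in *Proc. ACM-SIAM Symp. on Discrete Algorithms* (2020).
16. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie, "On the learnability of discrete distributions," in *Proc. ACM Symp. on Theory of Computing* (1994).
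17. M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM* **45**(6), 983–1006 (1998).
18. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *Proc. ACM Symp. on Theory of Computing* (1994).
19. P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Mathematical Society* **35**, 85–90 (1960).
20. J. Nešetřil and P. Ossona de Mendez, "Tree-depth, subgraph coloring and homomorphism bounds," *European J. Combinatorics* **27**(6), 1022–1041 (2006).
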